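# Cost-Sensitive Learning with Noisy Labels and Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear prediction when the clean labels are arbitrary and the learner sees them only through class-conditional noise. Natarajan et al. (2018) showed that unbiased gradients give regret $O(WX\sqrt n/\kappa)$ on the clean labels. Here $W$ bounds the weights, $X$ bounds the instances, and $\kappa$ is one minus the sum of the noise rates. We ask whether an efficient learner has to pay polynomially for $W$, and show that it does not. In dimension $d$, we give a polynomial-time algorithm with hinge regret

$$O\Big(\kappa^{-1}\sqrt{n\,d\log(1+W^2X^2/d)\,\log n}\Big)\qquad (WX\ge1).$$

The algorithm is told neither the loss nor the misclassification costs. One sequence of forecasts attains the bound for all costs and for all convex Lipschitz losses that vanish beyond the margin. The logistic loss costs one more logarithm. If the noise rates are misspecified by $\nu$, even in an example-dependent way, the regret grows by $O(\nu n/\kappa)$, independently of $W$. For the hinge loss and equal noise rates, we prove that no algorithm, efficient or not, improves on these bounds by more than a factor of order $\sqrt{\log n}$.

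**Keywords:** class-conditional label noise, cost-sensitive learning, online learning, minimax regret

## 1. Introduction

Good linear classifiers sometimes need very large weights. Features may be badly scaled or nearly collinear, and even on the Boolean cube some halfspaces need integer weights of size $2^{\Omega(d\log d)}$ (Håstad, 1994). Our objective is to understand what large weights cost when the training labels are noisy.

Natarajan et al. (2018, Section 4.2) considered the following model. An adversary chooses instances $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le X$ and arbitrary labels $y_t\in\{\pm1\}$. Each label is flipped with probability $\rho_{y_t}$ before the learner sees it. The learner is scored on the clean labels, against the best $\mathbf w$ with $\|\mathbf w\|\le W$. Write $\kappa=1-\rho_{+1}-\rho_{-1}$. Their Theorem 13 shows that, for a fixed cost-weighted convex Lipschitz loss, gradient descent with unbiased gradient estimates has expected regret $O(WX\sqrt n/\kappa)$.

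This guarantee says nothing once $WX$ exceeds $\sqrt n$, and the cause lies in the estimator. An example that $\mathbf w$ classifies correctly with a huge score has no clean hinge loss. The unbiased estimate of that loss, however, fluctuates in proportion to the score. Clipping the scores removes the fluctuation but destroys convexity, and exponential weights over a net of clipped predictors takes time exponential in $d$. So we ask:

> *With arbitrary clean labels and noisy feedback, is a polynomial dependence on $W$ the price of computational efficiency?*

We show that it is not. The relevant quantity is

$$d_W=\max\big\{1,\ d\log(1+W^2X^2/d)\big\}.$$

It is at most $W^2X^2$ whenever $WX\ge1$, and it grows only logarithmically in $W$.

Our first step is to represent each instance by its ridge regression coefficients on the earlier instances. In these coordinates, the weights of a competitor are small multiples of its own past scores. The error from label noise then becomes a small charge on the absolute value of each score, and the convexity of the clean loss can pay that charge. Our second step is to forecast the clean label so that the residuals are nearly uncorrelated with all these coordinates.

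Our contributions are the following.

1. We give a polynomial-time algorithm with regret $O(\kappa^{-1}\sqrt{n\,d_W\log(n/\delta)})$ with probability $1-\delta$, against an adaptive adversary and with no separability assumption (Theorem 6).
2. The bound holds simultaneously over losses and costs, so both may be chosen after the data have been seen (Corollaries 7 and 8).
3. The same theorem tolerates example-dependent errors in the noise rates, at a cost that does not involve $W$.
4. We prove a lower bound that matches up to $\sqrt{\log n}$ for the hinge loss and equal noise rates (Theorem 10).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 develop the two steps and prove the upper bound. Section 6 contains the lower bound.

## 2. Related Work

Most efficient algorithms for noisy linear classification take the clean labels to be those of a halfspace. For i.i.d. data, Bylander (1994) obtained a polynomial dependence on the inverse margin $1/\gamma$. Blum et al. (1998) and Cohen (1997) replaced it with a dependence on bit complexity. Diakonikolas et al. (2019, 2021) treat the more general Massart noise, for which Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) obtain sample complexity $\tilde O(\gamma^{-2}\varepsilon^{-2})$. Online, Diakonikolas et al. (2024) make $\eta n+O(n^{3/4}/\gamma)$ mistakes on labels with Massart rate $\eta$. Several of these works reweight examples and give the target halfspace a gain proportional to its absolute score. Lemma 4 adapts that device to arbitrary clean labels.

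Prediction of arbitrary sequences from noisy feedback, against finitely many experts, was studied by Weissman et al. (2001) and Resler and Mansour (2019). Without noise, efficient online logistic regression with regret logarithmic in $W$ is known (Foster et al., 2018; Di Gennaro et al., 2026). Those algorithms use the mixability of the clean loss, which our learner cannot evaluate. Scale-invariant algorithms (Mhammedi and Koolen, 2020) replace $WX\sqrt n$ by roughly $(d\sum_t\langle\mathbf w,\mathbf x_t\rangle^2)^{1/2}$, which still grows linearly with the scores. We know of no earlier polynomial-time algorithm in the model above whose regret is sublinear in $n$ and polynomial in $d$ and $\log W$.

Serving many losses with one forecast is the idea of omniprediction (Gopalan et al., 2022). Okoroafor et al. (2025) obtain near-optimal online rates for finite classes, and Hu et al. (2026) treat bounded linear predictors. From this literature we borrow tests that threshold the forecast. Our forecasting rule is a form of defensive forecasting (Vovk et al., 2005), with two-point randomization as in Gupta et al. (2022) and the potential of Pinelis (1994).

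Expanding each row of a fixed matrix in terms of all its rows underlies the $\ell_1$ embedding theorems of Talagrand (1990) and Cohen and Peng (2015). Lemma 3 is a sequential counterpart, valid for adaptively chosen rows. Its determinant estimate is standard (Azoury and Warmuth, 2001). Our lower bound follows the block construction of Ben-David et al. (2009), with instances rescaled to control the hinge loss.

## 3. Preliminaries

The horizon $n\ge3$ and the bounds $W,X$ are given. Let $\mathcal W=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le W\}$.

### 3.1 Class-conditional Noise

The learner knows nominal rates $\rho_{+1},\rho_{-1}$ with $\kappa>0$, and a tolerance $\nu\ge0$. Round $t$ proceeds as follows.

1. Knowing the past, the adversary chooses $\mathbf x_t$ with $\|\mathbf x_t\|\le X$, a label $y_t$, and a flip probability within $\nu$ of $\rho_{y_t}$.
2. The learner sees $\mathbf x_t$ and draws a forecast $p_t\in(0,1)$.
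3. The label is flipped with the chosen probability, independently of this draw. The learner sees the result $\tilde y_t$.

The model of Natarajan et al. (2018) is the case of $\nu=0$ and a sequence fixed in advance. Let $\mathbb E_t$ denote expectation given everything up to and including step 1 of round $t$. Put

$$q_t=1_{\{y_t=1\}},\qquad \tilde q_t=\frac{1_{\{\tilde y_t=1\}}-\rho_{-1}+\nu}{\kappa+2\nu},\qquad \bar q_t=\mathbb E_t[\tilde q_t],\qquad \beta=\frac{2\nu}{\kappa}.$$

For $\nu=0$, $\tilde q_t$ is the unbiased estimator from their Lemma 7, applied to $q_t$.

**Lemma 1** *We have $\bar q_t\in[0,1]$ and $|\bar q_t-q_t|\le\beta$. Also, $|\tilde q_t-p|\le1/\kappa$ for every $p\in[0,1]$.*

**Proof** The numerator of $\tilde q_t$ has conditional mean in $[0,2\nu]$ if $y_t=-1$, and in $[\kappa,\kappa+2\nu]$ if $y_t=1$. This gives the first two claims. The two values of $\tilde q_t$ are $(\nu-\rho_{-1})/(\kappa+2\nu)$ and $1+(\rho_{+1}-\nu)/(\kappa+2\nu)$. Both lie in $[-\rho_{-1}/\kappa,\,1+\rho_{+1}/\kappa]$, an interval of length $1/\kappa$ that contains $[0,1]$. ■

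### 3.2 Cost-sensitive Losses

Let $\mathcal L$ be the class of losses $\ell:\mathbb R\times\{\pm1\}\to[0,\infty)$ such that $\ell(v,y)$ is convex and 1-Lipschitz in $v$, and is zero when $yv\ge1$. For such a loss, $\ell(\cdot,+1)$ is nonincreasing, $\ell(\cdot,-1)$ is nondecreasing, and both are at most 2 on $[-1,1]$.

For a margin loss $\phi$ and a cost $\alpha\in(0,1)$, write

$$\phi_\alpha(v,y)=\big((1-\alpha)1_{\{y=1\}}+\alpha1_{\{y=-1\}}\big)\phi(yv).$$

The class $\mathcal L$ contains the hinge loss $[1-yv]_+$ and all its weighted versions. Corollary 7 covers other margin losses.

Given $\ell\in\mathcal L$, a forecast $p$ is turned into the prediction $k_\ell(p)$, defined as the smallest minimizer in $[-1,1]$ of

$$C_p(v)=p\,\ell(v,+1)+(1-p)\,\ell(v,-1).$$

Clipping $v$ to $[-1,1]$ increases neither term, so $k_\ell(p)$ minimizes $C_p$ over $\mathbb R$.

Forecasts will lie on the grid $\mathcal P=\{\pi_1,\dots,\pi_n\}$, where $\pi_j=j/(n+1)$. For $u:\mathcal P\to\mathbb R$, let

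$$\|u\|_V=|u(\pi_n)|+\sum_{j<n}|u(\pi_j)-u(\pi_{j+1})|.$$

By summation by parts, $u$ is a linear combination of the functions $1_{\{p\le\pi_j\}}$ whose coefficients have absolute sum $\|u\|_V$.

**Lemma 2** *Let $\ell\in\mathcal L$, $k=k_\ell$, and $\Delta(p)=\ell(k(p),+1)-\ell(k(p),-1)$. There is a function $c:\mathcal P\to[0,2]$ such that, for all $p,v,y$,*

$$\ell(v,y)\ge\ell(k(p),y)-c(p)\,(1_{\{y=1\}}-p)\,(v-k(p)).\tag{1}$$

*Moreover, $\|c\|_V\le4$, $\|ck\|_V\le8$ and $\|\Delta\|_V\le6$.*

**Proof** We first show that $k$ is nondecreasing. For $p<p'$, the function $C_{p'}-C_p$ is nonincreasing. If $k(p')<k(p)$, then

$$C_p(k(p'))-C_p(k(p))\le C_{p'}(k(p'))-C_{p'}(k(p))\le0,$$

which contradicts the choice of $k(p)$. It follows that $\Delta$ is monotone with values in $[-2,2]$, so $\|\Delta\|_V\le6$.

Let $I_+=-\partial\ell(k(p),+1)$ and $I_-=\partial\ell(k(p),-1)$. These are closed subintervals of $[0,1]$. Call their left endpoints $i_+$ and $i_-$. Since $0\in\partial C_p(k(p))$, some $c\ge0$ satisfies $c(1-p)\in I_+$ and $cp\in I_-$, and any such $c$ gives (1). Take the least one,

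$$c(p)=\max\{i_+/(1-p),\ i_-/p\}.$$

Then $(1-p)c(p)$ is nonincreasing and $p\,c(p)$ is nondecreasing. Between points with the same value of $k$, this follows from the formula. Between points with different values, it follows from monotonicity of subdifferentials.

Both functions take values in $[0,1]$, so their sum $c$ has supremum and total variation at most 2. As $k$ is monotone in $[-1,1]$, the product $ck$ is at most 2 in absolute value and has total variation at most 6. ■

**Notation.** Norms without a subscript are Euclidean, and $\|\mathbf x\|_M=(\mathbf x^\top M\mathbf x)^{1/2}$. We set $0/0=0$. Running times count arithmetic operations and evaluations of elementary functions.

## 4. Approach of Ridge Coordinates

Inequality (1) reduces regret to the correlation between the residuals and the scores $\langle\mathbf w,\mathbf x_t\rangle$. Bounding this correlation by Cauchy–Schwarz in the original coordinates produces the factor $W$. The next lemma provides better coordinates. It is deterministic, so its input may be chosen adaptively.

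**Lemma 3** *Let $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$ have norm at most $X$. Put*

$$\lambda=n/W^2,\qquad A_t=\lambda I+\sum_{s\le t}\mathbf z_s\mathbf z_s^\top,\qquad \tau_t=\|\mathbf z_t\|_{A_{t-1}^{-1}},$$

*and suppose that every $\tau_t\le1$. Define one vector feature and $n$ scalar features by*

$$f_t^{*}=\sqrt{\frac{\lambda}{2d_W}}\,A_{t-1}^{-1}\mathbf z_t,\qquad f_t^{s}=1_{\{s<t\}}\frac{\mathbf z_s^\top A_{t-1}^{-1}\mathbf z_t}{\sqrt2\,\tau_s}\quad(1\le s\le n).$$

*Then $\sum_t\tau_t^2\le2d_W$. Each of these features $f$ satisfies $\|f_t\|\le\tau_t$ and $\sum_t\|f_t\|^2\le1$. For every $\mathbf w$,*

$$\langle\mathbf w,\mathbf z_t\rangle=\frac{\sqrt{2nd_W}}{W}\langle\mathbf w,f_t^{*}\rangle+\sqrt2\sum_{s=1}^n\tau_s\langle\mathbf w,\mathbf z_s\rangle f_t^{s}.\tag{2}$$

**Proof** We have $\det A_t=(1+\tau_t^2)\det A_{t-1}$, and $x\le2\log(1+x)$ on $[0,1]$. Applying the arithmetic–geometric mean inequality to the eigenvalues of $A_n$ gives

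$$\sum_t\tau_t^2\le2\log\det(A_n/\lambda)\le2d\log\Big(1+\frac{nX^2}{d\lambda}\Big)\le2d_W.$$

Since $\lambda A_{t-1}^{-2}\preceq A_{t-1}^{-1}$, we get $\|f_t^*\|^2\le\tau_t^2/(2d_W)$. This proves both claims about $f^*$.

For $s<t$, we have $\|\mathbf z_s\|_{A_{t-1}^{-1}}\le\tau_s$, so $|f_t^s|\le\tau_t$ by Cauchy–Schwarz. The Sherman–Morrison formula gives

$$(\mathbf z_s^\top A_{t-1}^{-1}\mathbf z_t)^2=(1+\tau_t^2)\Big(\|\mathbf z_s\|^2_{A_{t-1}^{-1}}-\|\mathbf z_s\|^2_{A_t^{-1}}\Big).$$

Bound the first factor by 2 and sum over $t>s$. The sum telescopes to at most $2\tau_s^2$, so $\sum_t(f_t^s)^2\le1$.

Finally, expanding $A_{t-1}$ in $\mathbf z_t=A_{t-1}A_{t-1}^{-1}\mathbf z_t$ gives

$$\mathbf z_t=\lambda A_{t-1}^{-1}\mathbf z_t+\sum_{s<t}(\mathbf z_s^\top A_{t-1}^{-1}\mathbf z_t)\,\mathbf z_s.$$

Taking the inner product with $\mathbf w$ yields (2). ■

Suppose that a sequence of residuals has correlation at most $\Gamma$ with every feature. By (2), its correlation with the scores of any $\mathbf w\in\mathcal W$ is at most

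$$\Gamma\sqrt{2nd_W}+\sqrt2\,\Gamma\sum_s\tau_s|\langle\mathbf w,\mathbf z_s\rangle|.$$

The second term can still be enormous, but it charges each round only a small multiple of that round's absolute score. The next lemma strengthens (1) by a term that cancels this charge. In it, $\theta$ is the fraction of the competitor's loss that is set aside for the purpose, and $\omega$ is a factor by which the instance is shrunk.

**Lemma 4** *Let $\ell\in\mathcal L$, with $k,c,\Delta$ as in Lemma 2, and put $a_y=\ell(-y,y)/2\in[0,1]$. Suppose that $0\le\sigma_y\le a_y\le2\sigma_y+1/n$ for $y=\pm1$. For $p\in\mathcal P$, define*

$$\mu(p)=\tfrac12\min\{p\,\sigma_{+1},\ (1-p)\,\sigma_{-1}\}.\tag{3}$$

*Let $\theta,\omega\in[0,1]$, at least one of them equal to 1. Put $\epsilon=\theta\mu(p)$ and $\zeta=\epsilon/(p(1-p))$. Then, for all $v$ and $y$, with $r=1_{\{y=1\}}-p$,*

$$\ell(k(p),y)-\ell(v,y)\le12\epsilon+\frac2n+rH+r\,g\,\omega v-\epsilon|\omega v|,\tag{4}$$

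*where*

$$H=\theta\Delta(p)-(1-\theta)c(p)k(p)+2\zeta(1-2p),\qquad g=(1-\theta)c(p)+\zeta.$$

*Moreover, $0\le\zeta\le\theta$, $|H|\le4$ and $0\le g\le2$.*

**Proof** Since $\mu(p)\le\frac12\min\{p,1-p\}\le p(1-p)$, we have $\zeta\le\theta$. The bounds on $H$ and $g$ follow.

If $yv\le-1$, convexity gives $\ell(v,y)\ge a_y(1-yv)$. Together with $\ell\ge0$, this shows that

$$\theta\,\ell(v,y)\ge-\xi\,(yv+1)\qquad\text{for all }v\text{ and all }\xi\in[0,\theta a_y].$$

Let $P_{+1}=p$ and $P_{-1}=1-p$, and choose $\xi=\epsilon/P_y-\epsilon\,\mathrm{sign}(yv)$. This is allowed because $0\le\xi\le2\epsilon/P_y\le\theta\sigma_y$. Using $\epsilon y/P_y=\zeta r$ and multiplying by $\omega$, we obtain

$$\omega\theta\,\ell(v,y)\ge-\zeta r\,\omega v+\epsilon|\omega v|-2\epsilon/P_y.$$

Next, multiply (1) by $1-\theta$. Since $(1-\theta)v=(1-\theta)\omega v$,

$$(1-\theta)\ell(v,y)\ge(1-\theta)\big(\ell(k(p),y)+r\,c(p)k(p)-r\,c(p)\,\omega v\big).$$

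The left sides of the last two displays sum to at most $\ell(v,y)$. Hence

$$\ell(k(p),y)-\ell(v,y)\le\theta\ell(k(p),y)+\frac{2\epsilon}{P_y}-(1-\theta)r\,c(p)k(p)+r\,g\,\omega v-\epsilon|\omega v|.$$

Checking the two values of $y$ gives the identities

$$\ell(k(p),y)=C_p(k(p))+r\Delta(p),\qquad 2\epsilon/P_y=4\epsilon+2r\zeta(1-2p).$$

Comparing $k(p)$ with $\pm1$ gives

$$C_p(k(p))\le2\min\{p\,a_{+1},(1-p)\,a_{-1}\}\le8\mu(p)+2/n.$$

Substituting these three facts proves (4). ■

## 5. Approach of Unbiased Forecasts

We now make the residuals nearly uncorrelated with given features, using only noisy labels. Consider $N$ *tests*. In round $t$, test $i$ is a function $h_{i,t}$ from $\mathcal P$ to a Euclidean space that depends only on $i$. The learner knows this function before it forecasts. Fix $\delta\in(0,1)$ and put

$$\Lambda=\log(8N/\delta),\qquad \Gamma=4\sqrt\Lambda/\kappa,\qquad \Psi(z)=\cosh\|z\|.$$

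Define

$$Z_{i,t}=\kappa\sqrt\Lambda\sum_{s\le t}(\tilde q_s-p_s)h_{i,s}(p_s),\qquad m_{i,t}=\prod_{s\le t}\big(1+\Lambda\|h_{i,s}(p_s)\|^2\big)^{-1},$$

$$F_t(p)=\kappa\sqrt\Lambda\sum_{i=1}^N\frac{m_{i,t-1}\,\langle\nabla\Psi(Z_{i,t-1}),h_{i,t}(p)\rangle}{1+\Lambda\|h_{i,t}(p)\|^2}.$$

**Forecasting rule.** If $F_t(\pi_1)\le0$, forecast $\pi_1$. Otherwise, if $F_t(\pi_n)\ge0$, forecast $\pi_n$. Otherwise, use bisection to find $j$ with $F_t(\pi_j)>0\ge F_t(\pi_{j+1})$, and draw $p_t$ from these two points so that $\mathbb E_t[F_t(p_t)]=0$.

**Lemma 5** *Suppose that, on every run, $\|h_{i,t}(p)\|\le1/(2\sqrt\Lambda)$ for all $i,t,p$, and $\sum_t\|h_{i,t}(p_t)\|^2\le1$ for all $i$. Then, with probability at least $1-\delta$,*

$$\Big\|\sum_{t=1}^n(\bar q_t-p_t)\,h_{i,t}(p_t)\Big\|\le\Gamma\qquad\text{for all }i.$$

**Proof** The function $\Psi$ is smooth, and $\|\nabla\Psi\|\le\Psi$. The eigenvalues of its Hessian are $\cosh\|z\|$ and $\sinh\|z\|/\|z\|$ (both equal to 1 at the origin), so they are at most $\Psi(z)$. Also, $\Psi(z+e)\le\exp(\|e\|)\Psi(z)$. Taylor's theorem therefore gives, for $\|e\|\le1/2$,

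$$\Psi(z+e)\le(1+\|e\|^2)\Psi(z)+\langle\nabla\Psi(z),e\rangle.$$

By Lemma 1, $\|Z_{i,t}-Z_{i,t-1}\|\le\sqrt\Lambda\|h_{i,t}(p_t)\|\le1/2$. Hence $\Phi_t=\sum_im_{i,t}\Psi(Z_{i,t})$ satisfies

$$\Phi_t\le\Phi_{t-1}+F_t(p_t)(\tilde q_t-p_t).\tag{5}$$

By conditional independence, the last term has conditional mean $\mathbb E_t[F_t(p_t)(\bar q_t-p_t)]$. This is at most $\max_p|F_t(p)|/(n+1)$. In the first two cases of the rule, the reason is that $\bar q_t\in[0,1]$. In the third, $F_t(p_t)$ has mean zero, so $\bar q_t$ may be replaced by $\pi_j$.

Since $|F_t|\le\Phi_{t-1}/2$ and $\Phi_0=N$, we get $\mathbb E\Phi_n\le N\exp(1/2)\le2N$. By Markov's inequality, $\Phi_n\le4N/\delta$ with probability at least $1-\delta/2$. We have $m_{i,n}\ge\exp(-\Lambda)$ and $\Psi(z)\ge\exp(\|z\|)/2$. On this event, therefore, $\|Z_{i,n}\|\le2\Lambda$ for all $i$, that is,

$$\Big\|\sum_t(\tilde q_t-p_t)h_{i,t}(p_t)\Big\|\le\Gamma/2.$$

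Repeat the argument, with the same forecasts, after replacing $\tilde q_t-p_t$ by $\tilde q_t-\bar q_t$ in the definition of $Z_{i,t}$. The increments obey the same bound, and the last term in the analogue of (5) now has conditional mean zero. So, with probability at least $1-\delta/2$, we have $\|\sum_t(\tilde q_t-\bar q_t)h_{i,t}(p_t)\|\le\Gamma/2$ for all $i$. The triangle inequality completes the proof. ■

### 5.1 Online learning setting

Lemma 4 involves the scales $\sigma_{\pm1}$ of the loss, which the learner does not know. We keep one matrix for each pair $\sigma\in\mathcal S^2$, where

$$\mathcal S=\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}.$$

The dependence on $\sigma$ is suppressed below. There will be $N=3n(n+2)|\mathcal S|^2$ tests, so $\Lambda=O(\log(n/\delta))$.

---

**Algorithm 1:** Online forecasting in ridge coordinates

For each $\sigma\in\mathcal S^2$, set $A_0=(n/W^2)I$ and define $\mu$ by (3). For $t=1,\dots,n$:

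1. Receive $\mathbf x_t$. For each $\sigma$, put $e_t=2\beta+8\Gamma\|\mathbf x_t\|_{A_{t-1}^{-1}}$.

2. For each $\sigma$ and each candidate forecast $p\in\mathcal P$, define
$$(\theta_t,\omega_t)=\begin{cases}\big(e_t/\mu(p),\ 1\big)&\text{if }e_t<\mu(p),\\[4pt]\Big(1,\ \dfrac{[\mu(p)-2\beta]_+}{8\Gamma\|\mathbf x_t\|_{A_{t-1}^{-1}}}\Big)&\text{otherwise.}\end{cases}$$
Put $\epsilon_t=\theta_t\mu(p)$, $\zeta_t=\epsilon_t/(p(1-p))$ and $\mathbf z_t=\omega_t\mathbf x_t$. Define $f_t^*,f_t^1,\dots,f_t^n$ as in Lemma 3, and let $f_t^0=1/\sqrt n$.

3. Draw $p_t$ by the forecasting rule, with the tests $p\mapsto1_{\{p\le\pi_j\}}\,\psi_t\,f_t$. There is one test for each $\sigma$, each $j\le n$, each $\psi\in\{\theta,1-\theta,\zeta\}$ and each $f\in\{f^*,f^0,f^1,\dots,f^n\}$.

4. Fix the quantities of step 2 at $p=p_t$. For each $\sigma$, set $A_t=A_{t-1}+\mathbf z_t\mathbf z_t^\top$. Receive $\tilde y_t$, and update $Z_{i,t}$ and $m_{i,t}$.

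---

The following is our main result.

**Theorem 6** *Algorithm 1 uses $O((n+d)^2\log^3n)$ operations per round. Against any adversary, with probability at least $1-\delta$, simultaneously for all $\ell\in\mathcal L$ and all $\mathbf w\in\mathcal W$,*

$$\sum_{t=1}^n\ell(k_\ell(p_t),y_t)-\sum_{t=1}^n\ell(\langle\mathbf w,\mathbf x_t\rangle,y_t)\ \le\ B:=\frac{660\sqrt{n\,d_W\Lambda}+56\,\nu n}{\kappa}.$$

**Proof** For each $\sigma$, updating $A_t^{-1}$ and computing the products $\mathbf z_s^\top A_{t-1}^{-1}\mathbf x_t$ takes $O(d^2+nd)$ operations. One evaluation of $F_t$ then takes $O(n(n+d)\log^2n)$ operations, and the rule needs $O(\log n)$ evaluations. This gives the running time.

The regret is at most $2n$, which is less than $B$ if $n<4\Lambda$. So assume $n\ge4\Lambda$.

*The tests are admissible.* In both cases of step 2, $\theta_t$ and $\omega_t$ lie in $[0,1]$, one of them equals 1, and $8\Gamma\tau_t=[\epsilon_t-2\beta]_+$. Consequently,

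$$\epsilon_t\le2\beta+8\Gamma\tau_t,\qquad\text{with equality whenever }\mathbf z_t\ne0.\tag{6}$$

As $\epsilon_t\le1/4$, we also have $\tau_t\le1/(32\Gamma)\le1/(2\sqrt\Lambda)\le1$ for every candidate $p$. The weights $\psi_t$ lie in $[0,1]$. Lemma 3 now verifies the hypotheses of Lemma 5 for $f^*,f^1,\dots,f^n$, and $n\ge4\Lambda$ verifies them for $f^0$.

Work on the event of Lemma 5, and write $\bar r_t=\bar q_t-p_t$. Summation by parts gives, for all $\sigma,\psi,f$ and all $u:\mathcal P\to\mathbb R$,

$$\Big\|\sum_t\bar r_t\,u(p_t)\,\psi_t\,f_t\Big\|\le\Gamma\|u\|_V.\tag{7}$$

The rest of the proof is deterministic. Fix $\ell\in\mathcal L$ and $\mathbf w\in\mathcal W$. Let $\sigma_y$ be the largest element of $\mathcal S$ not exceeding $a_y$, so that $a_y\le2\sigma_y+1/n$. Use the quantities that belong to this $\sigma$. Put $r_t=q_t-p_t$ and $v_t=\langle\mathbf w,\mathbf z_t\rangle$. Summing (4) over the rounds bounds the regret by

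$$2+12\sum_t\epsilon_t+\sum_tr_tH_t+\sum_t\big(r_tg_tv_t-\epsilon_t|v_t|\big).\tag{8}$$

*The first sum.* By (6), Lemma 3 and Cauchy–Schwarz,

$$\sum_t\epsilon_t\le2\beta n+8\Gamma\sqrt{2nd_W}.$$

*The second sum.* Apply (7) with $f=f^0$ to the three terms of $H_t$. The functions $\Delta$, $ck$ and $2(1-2p)$ have $V$-norms at most 6, 8 and 6. Since $|r_t-\bar r_t|\le\beta$ and $|H_t|\le4$,

$$\sum_tr_tH_t\le20\Gamma\sqrt n+4\beta n.$$

*The third sum.* Apply (7) to the two terms of $g_t$, with $u=c$ and $u=1$. This gives $\|\sum_t\bar r_tg_tf_t\|\le5\Gamma$ for every feature $f$. By (2),

$$\sum_t\bar r_tg_tv_t\le5\Gamma\sqrt{2nd_W}+5\sqrt2\,\Gamma\sum_s\tau_s|v_s|.$$

Replacing $\bar r_t$ by $r_t$ adds at most $2\beta\sum_t|v_t|$. By the equality case of (6),

$$(2\beta+5\sqrt2\,\Gamma\tau_t)|v_t|\le\epsilon_t|v_t|.$$

All the terms in $|v_t|$ are thus absorbed, and the third sum is at most $5\Gamma\sqrt{2nd_W}$.

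Altogether, (8) is at most

$$2+28\beta n+(101\sqrt2+20)\Gamma\sqrt{nd_W}\ \le\ 28\beta n+165\,\Gamma\sqrt{nd_W}\ =\ B.\qquad■$$

### 5.2 Surrogates, utilities and i.i.d. samples

Truncation extends the theorem to losses that do not vanish at a finite margin.

**Corollary 7** *On the event of Theorem 6, the following holds for every nonnegative, nonincreasing, convex, $L$-Lipschitz $\phi$, every $\alpha\in(0,1)$ and every $R\ge1$. There is a map $k:\mathcal P\to[-R,R]$, depending only on $\phi,\alpha,R$, such that*

$$\sum_t\phi_\alpha(k(p_t),y_t)\le\min_{\mathbf w\in\mathcal W}\sum_t\phi_\alpha(\langle\mathbf w,\mathbf x_t\rangle,y_t)+LRB+n\phi(R).$$

**Proof** Let $\ell$ be the $\alpha$-weighted version of the margin loss $[\phi(Rv)-\phi(R)]_+/(LR)$. Then $\ell\in\mathcal L$, and

$$LR\,\ell(v/R,y)\le\phi_\alpha(v,y)\le LR\,\ell(v/R,y)+\phi(R).$$

Take $k=Rk_\ell$, and apply Theorem 6 to $\mathbf w/R\in\mathcal W$. ■

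For the logistic loss, $R=\log n$ gives regret at most $B\log n+1$. For the Huber loss of Natarajan et al. (2018), $R=1$ gives $4B$.

We next bound the cost-weighted number of clean mistakes. Let $\mathrm{FP}_\alpha$ and $\mathrm{FN}_\alpha$ count the false positives and false negatives of the rule that predicts $+1$ exactly when $p_t>\alpha$.

**Corollary 8** *Let $\phi$ be the hinge loss. On the event of Theorem 6, for all $\alpha\in(0,1)$,*

$$(1-\alpha)\,\mathrm{FN}_\alpha+\alpha\,\mathrm{FP}_\alpha\le\frac12\min_{\mathbf w\in\mathcal W}\sum_t\phi_\alpha(\langle\mathbf w,\mathbf x_t\rangle,y_t)+\frac B2.$$

**Proof** For $\ell=\phi_\alpha$, the function $C_p$ is affine on $[-1,1]$ with slope $\alpha-p$. So $k_\ell$ is the stated rule, and its cumulative loss is twice the left side. ■

The cost $\alpha$ may depend on the whole sequence. For example, let $\alpha\in(0,1)$ be the fraction of positive clean labels. The left side, divided by $2n\alpha(1-\alpha)$, is then one minus the AM measure, the mean of the true positive and true negative rates.

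Finally, suppose that the clean examples are drawn i.i.d. from a distribution $D$, and let $R_{\ell,D}$ denote the clean $\ell$-risk.

**Corollary 9** *Run Algorithm 1 once with $\delta=1/n$. For each $\ell\in\mathcal L$, the run yields a predictor $\hat f_\ell$, computable in polynomial time given $k_\ell$, such that*

$$\mathbb E\,R_{\ell,D}(\hat f_\ell)\le\min_{\mathbf w\in\mathcal W}R_{\ell,D}(\mathbf w)+\frac{B+2}{n}.$$

**Proof** Let $\hat f_t(\mathbf x)$ be the mean of $k_\ell(p_t)$ over the draw in round $t$, had the instance in that round been $\mathbf x$. Let $\hat f_\ell=\frac1n\sum_t\hat f_t$. The $t$-th example is independent of the past, so Jensen's inequality gives

$$n\,\mathbb E R_{\ell,D}(\hat f_\ell)\le\mathbb E\sum_t\ell(k_\ell(p_t),y_t).$$

The expected regret against any fixed $\mathbf w$ is at most $B+2n\delta=B+2$. ■

## 6. Lower Bound

We now show that the dependence of Theorem 6 on $n$, $d$, $W$, $\kappa$ and $\nu$ cannot be improved in general, apart from the factor $\sqrt\Lambda$.

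**Theorem 10** *Let $d\ge2$, $WX\ge1$, $\rho_{+1}=\rho_{-1}=\rho<1/2$ and $0\le\nu\le\rho$. For every learner, there is a sequence of examples and admissible flip probabilities, fixed in advance, on which its expected hinge regret against $\mathcal W$ is at least*

$$c_0\min\Big\{n,\ \frac{\sqrt{n\,d_W}+\nu n}{\kappa}\Big\},$$

*where $c_0>0$ is an absolute constant.*

**Proof** Rescale so that $X=1$. Clipping does not increase the hinge loss, so we may assume that the learner predicts $\hat v_t\in[-1,1]$ and pays $1-y_t\hat v_t$. It suffices to exhibit a random sequence for each of the two terms.

*Hidden signs.* For independent uniform signs $b_1,\dots,b_m$, we construct $\mathbf w\in\mathcal W$ and instances $\mathbf u_1,\dots,\mathbf u_m$ of norm at most 1. They will have the following properties: $m\ge d_W/18$, each $\mathbf u_j$ depends only on $b_1,\dots,b_{j-1}$, and

$$b_j\langle\mathbf w,\mathbf u_j\rangle\in[1/2,1].\tag{9}$$

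If $W^2<16d$, take $m=\min\{d,\lfloor W^2\rfloor\}\ge d_W/3$. Let $\mathbf u_j$ be the $j$-th basis vector and let $\mathbf w=\sum_jb_j\mathbf u_j$.

Otherwise, let $J=\lfloor\log_{16}(W^2/d)\rfloor\ge1$. In one coordinate plane, put

$$\vartheta_j=\sum_{i\le j}b_i4^{-i},\qquad \mathbf w=4^J(\vartheta_J,1),\qquad \mathbf u_j=\tfrac34\,4^{j-J}(1,-\vartheta_{j-1})\quad(1\le j\le J).$$

As $|\vartheta_j|\le1/3$, we have $\|\mathbf u_j\|\le1$ and $\|\mathbf w\|^2\le2\cdot16^J$. Also,

$$\langle\mathbf w,\mathbf u_j\rangle=\tfrac34\Big(b_j+\sum_{j<i\le J}b_i4^{j-i}\Big),$$

which gives (9). Repeat this with fresh signs in $\lfloor d/2\rfloor$ orthogonal planes. The combined vector has squared norm at most $d\,16^J\le W^2$. We get $m=\lfloor d/2\rfloor J\ge dJ/3$, while $d_W\le6dJ$.

*The first term.* Use the flip probability $\rho$ throughout. Let

$$m'=\min\{m,n\},\qquad T=\lfloor n/m'\rfloor,\qquad \gamma=\min\{1/2,\ 1/(4\kappa\sqrt T)\}.$$

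In block $j\le m'$, present $\mathbf u_j$ for $T$ rounds, with independent clean labels of mean $\gamma b_j$. Any remaining rounds use the zero instance and uniform labels, and contribute no expected regret against $\mathbf w$.

The noisy labels in block $j$ have mean $ab_j$, where $a=\kappa\gamma\le1/2$. The relative entropy between their two possible laws is $a\log\frac{1+a}{1-a}\le4a^2$ per label. Given the earlier blocks and signs, $b_j$ is uniform and $\mathbf u_j$ is fixed. Pinsker's inequality therefore gives, throughout the block,

$$\mathbb E[b_j\hat v_t]\le a\sqrt{2T}\le\sqrt2/4.$$

The learner's expected loss per round is thus at least $1-\gamma\sqrt2/4$. By (9), that of $\mathbf w$ is at most $1-\gamma/2$. Since $m'T\ge n/2$, the expected regret is at least

$$\frac{n\gamma}{16}\ge\frac1{64}\min\Big\{n,\frac{\sqrt{nm}}\kappa\Big\}.$$

*The second term.* Let $\gamma=\min\{1,2\nu/\kappa\}$ and draw one uniform sign $b$. Present a fixed unit vector $\mathbf u$ in every round, with independent clean labels of mean $\gamma b$. Flip $y_t$ with probability $\rho+\kappa\gamma by_t/2$, which lies in $[0,1]$ and is within $\nu$ of $\rho$.

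The noisy labels have mean $\kappa\gamma b-\kappa\gamma b=0$, so they carry no information about $b$. The learner's expected loss is $n$, and that of $\mathbf w=b\mathbf u$ is $(1-\gamma)n$. The expected regret is at least $\min\{n,2\nu n/\kappa\}$.

The larger of the two bounds gives the theorem. ■

## 7. Conclusions and Future Work

Under class-conditional noise, an efficient learner can compete with linear predictors of exponentially large norm, whatever the clean labels are. For the hinge loss and equal noise rates, the minimax regret is $\min\{n,\sqrt{nd_W}/\kappa\}$ up to a factor of order $\sqrt{\log n}$. One polynomial-time forecaster attains this bound for all costs and all losses in $\mathcal L$ at once.

Several questions remain. Our predictions are not linear in the instance, the time per round grows with $n$, and we have not optimized the constants. It would be useful to obtain the same regret with $O(d^2)$ operations per round. We also leave open whether the factor $\sqrt{\log n}$ can be removed, the exact rate for the logistic loss, and the best dependence on strongly unequal noise rates.

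## References

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, 43:211–246, 2001.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

T. Bylander. Learning linear threshold functions in the presence of classification noise. In *COLT*, 1994.

G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In *FOCS*, 1997.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

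I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *NeurIPS*, 2021.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In *NeurIPS*, 2024.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. In *ITCS*, 2022.

J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7(3):484–492, 1994.

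L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

Z. Mhammedi and W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In *COLT*, 2020.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Cost-sensitive learning with noisy labels. *J. Mach. Learn. Res.*, 18:1–33, 2018.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. In *FOCS*, 2025.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

A. Resler and Y. Mansour. Adversarial online learning with noise. In *ICML*, 2019.

M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108(2):363–369, 1990.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

T. Weissman, N. Merhav, and A. Somekh-Baruch. Twofold universal prediction schemes for achieving the finite-state predictability of a noisy individual binary sequence. *IEEE Trans. Inf. Theory*, 47(5):1849–1866, 2001.
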